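\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\avglink}{\texttt{average-link}}
\newcommand{\complink}{\texttt{complete-linkage}}
\newcommand{\singlelink}{\texttt{single-linkage}}
\newcommand{\avg}{\mathtt{avg}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\diam}{\mathtt{diam}}
\newcommand{\ball}{\mathtt{ball}}
\newcommand{\maxdiam}{\textup{\texttt{max-diam}}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathtt{DM}}}
\newcommand{\OPTAV}{\mathrm{OPT}_{\mathtt{AV}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the diameter of average-link: a subpolynomial approximation for every number of clusters}
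\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-link is a standard method for hierarchical clustering, yet the known guarantees on the diameter of its clusters grow polynomially with the number $k$ of clusters. For fine clusterings of $n$ points, they leave the approximation factor anywhere between logarithmic and polynomial in $n$. We prove that average-link is an $n^{o(1)}$-approximation for the maximum diameter, in every metric space and for all $k$ simultaneously. More precisely, its worst-case factor is $\exp((\log n)^{3/4+o(1)})$ in general metric spaces and $\exp((\log n)^{1/2+o(1)})$ in Euclidean spaces; in both cases we prove the upper and the lower bound. We also show that complete-linkage can lose a factor $n^{\Omega(1/\log\log n)}$, even in Euclidean spaces. Thus, in the worst case over inputs of a given size, average-link beats complete-linkage on the very criterion that the latter greedily minimizes.
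\end{abstract}

\section{Introduction}

A hierarchical clustering of a set of $n$ points is a nested sequence of partitions, one with $k$ clusters for each $k=n,\dots,1$. Agglomerative methods build it by repeatedly merging the two closest clusters. The three classical ones, \singlelink, \complink{} and \avglink, measure closeness by the minimum, the maximum and the average distance between the points of two clusters.

The good reputation of \avglink{} has been hard to explain. It has a constant approximation for variants of Dasgupta's cost function, but so does a random hierarchy \cite{CKMM,MW,CCN}. Laber and Batista \cite{LB} therefore studied criteria that directly measure the cohesion and the separability of a $k$-clustering. They showed, among other things, that the average distance inside a cluster of \avglink{} never exceeds the average distance between two of its clusters.

For the maximum diameter, the most studied cohesion criterion, two questions remain. First, the bound of \cite{LB} is polynomial in $k$. It says little when $k$ grows with $n$, as it does in de-duplication \cite{KMKM}, and it does not exclude a loss that is polynomial in the size of the input. Second, the known bounds give no reason to prefer \avglink{} to \complink, which has the smaller upper bound in terms of $k$ \cite{DL24}.

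\subsection{Our results}

Let $(\X,\dist)$ be a metric space with $n$ points. For nonempty $A,B\subseteq\X$, not necessarily disjoint, let
\[
\diam(A)=\max_{x,y\in A}\dist(x,y)\quad\text{and}\quad
\avg(A,B)=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}\dist(x,y).
\]
We write $\maxdiam(\mathcal C)$ for the largest diameter of a cluster of $\mathcal C$, and $\OPT(k)$ for its minimum over all $k$-clusterings. The $k$-clustering of \avglink{} is $\A^k$.

Our main result (Theorem \ref{thm:upper}) is that, for every $k$,
\[
\maxdiam(\A^k)\le \exp\bigl(O((\log n)^{3/4}\log\log n)\bigr)\cdot\OPT(k).
\]
For the Euclidean and the $\ell_1$ distances, in any dimension, the exponent $3/4$ improves to $1/2$. The same bounds hold for the $k$-center criterion, since radius and diameter differ by a factor of at most $2$.

Next, we show that both exponents are optimal (Theorems \ref{thm:lower} and \ref{thm:euclid}). In particular, \avglink{} is not a polylogarithmic approximation, even in Euclidean spaces.

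Finally, we turn to other methods. We give Euclidean instances on which \complink{} loses a factor $n^{\Omega(1/\log\log n)}$ (Theorem \ref{thm:complete}). For large $n$, this exceeds every fixed power of the worst-case factor of \avglink. We also show that our guarantee needs the exact linkage rule: if any pair within a factor $1+\epsilon$ of the closest may be merged, the loss can be $\Omega(n^{\epsilon/4})$. Table \ref{tab} compares the three classical methods.

\begin{table}[ht]
\centering
\caption{Worst-case approximation for $\maxdiam$, over all $k$ and all instances with at most $n$ points. The first row was known.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Metric spaces & Euclidean spaces\\
\midrule
\singlelink & $\Theta(n)$ & $\Theta(n)$\\
\complink & $n^{\Omega(1/\log\log n)}$ & $n^{\Omega(1/\log\log n)}$\\
\avglink & $\exp((\log n)^{3/4+o(1)})$ & $\exp((\log n)^{1/2+o(1)})$\\
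\bottomrule
\end{tabular}
\end{table}

Our starting point is the inequality of \cite{LB} between cohesion and separability. When it holds with some slack, a small random sample identifies a cluster, so few clusters can occupy the same region. When there is no slack, clusters must grow quickly, which cannot go on for long. The trade-off between these two effects gives the exponents.

\subsection{Related work}

\noindent\textbf{Average-link.}
Dasgupta and Long \cite{DL05} proved an $\Omega(\log k)$ lower bound on its approximation. Let $\OPTAV(k)\le\OPT(k)$ be the least average diameter of a $k$-clustering. Dasgupta and Laber \cite{DL24} bounded the average distance inside each cluster of $\A^k$ by $k^{1.59}\OPTAV(k)$. Laber and Batista \cite{LB} bounded the diameter by $\min\{k,1+4\ln n\}k^{1.59}\OPTAV(k)$, and gave an instance with about $k!$ points and diameter $\Omega(k)\OPT(k)$. Both lower bounds are at most logarithmic in $n$.

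\medskip\noindent\textbf{Other methods.}
In terms of $k$, the factor of \singlelink{} is $\Theta(k)$ \cite{DL05,AGRSW}, and that of \complink{} is $\Omega(k)$ \cite{AGRSW} and $O(k^{1.30})$ \cite{DL24}. In fixed dimension, Ackermann et al.\ \cite{ABKS} proved an $O(\log k)$ bound for \complink, which Gro{\ss}wendt and R\"oglin \cite{GR} improved to $O(1)$; the constants are doubly exponential in the dimension. The analysis of \cite{ABKS} is the closest to ours in spirit, since it also combines a packing argument with a count of surviving clusters. Hierarchies with a constant factor can be built by algorithms that are not linkage methods \cite{CCFM,DL05}.

\medskip\noindent\textbf{Techniques.}
Lemma \ref{lem:tail} uses the stopping argument of John and Nirenberg \cite{JN}. The sampling in Lemma \ref{lem:packing} follows Maurey's empirical method \cite{Pisier}, the lower bounds for testing equality with simultaneous messages \cite{NS,BK}, and the sparsification of mixed strategies \cite{LMM}. Lemma \ref{lem:protocol} is a low-bias version of Ambainis's row--column protocol for equality \cite{Amb}. Our instances index points by a type and a string, as do the logarithmic lower bounds in \cite{DL05,ABKS}.

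\section{Preliminaries}

The method \avglink{} starts from the clustering $\A^n$ into singletons. It obtains $\A^{i}$ from $\A^{i+1}$ by merging two distinct clusters $A,B$ that minimize $\avg(A,B)$. All our results hold for every way of breaking ties. We identify a point $x$ with the set $\{x\}$, and $\ball(x,r)$ is the closed ball of radius $r$ around $x$.

Averaging the triangle inequality over $A\times B\times C$ gives the following.

\begin{proposition}[\cite{LB}]\label{prop:triangle}
For all nonempty $A,B,C\subseteq \X$, we have $\avg(A,C)\le\avg(A,B)+\avg(B,C)$.
\end{proposition}

A \emph{node} is a cluster of some $\A^i$. Two nodes are nested or disjoint. The \emph{height} of the merge of $A$ and $B$, and of the node $A\cup B$, is $\avg(A,B)$; singletons have height $0$. Since $\avg(A\cup B,C)$ is a convex combination of $\avg(A,C)$ and $\avg(B,C)$, heights do not decrease along the execution. We write $\A[r]$ for the clustering obtained after all merges of height at most $r$, and $A_r(x)$ for its cluster that contains $x$. Then
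\begin{equation}\label{eq:sep}
\avg(A,B)>r\qquad\text{for all distinct }A,B\in\A[r].
\end{equation}

The next proposition refines Theorem 3.1 of \cite{LB} by keeping track of the slack. Note that $\avg(A,A)$ includes the pairs $(x,x)$.

\begin{proposition}\label{prop:slack}
If $A$ is a node of height at most $r$, then $\avg(A,A)\le r$. If, in addition, $A$ contains a node $A'$ of height at most $r'\le r$ with $|A'|\ge|A|/2$, then $\avg(A,A)\le r-(r-r')/4$.
\end{proposition}
\begin{proof}
Group the ordered pairs of distinct points of $A$ by the merge that joins them. The average distance in a group is the height of its merge, which is at most $r$. The groups inside $A'$ have average at most $r'$, and $A'\times A'$ is at least a quarter of $A\times A$.
\end{proof}

A metric has \emph{negative type} if $\dist(x,y)=\|\psi(x)-\psi(y)\|^2$ for some map $\psi$ into a Euclidean space. Finite subsets of $\ell_1$ and of $\ell_2$ have negative type \cite{DezaL}.

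\section{On the maximum diameter of average-link}\label{sec:upper}

We treat two settings together. Let $p=2$ for general metrics and $p=1$ for metrics of negative type, and let
\[
\gamma=1-\frac1{2p}.
\]

\begin{theorem}\label{thm:upper}
For every metric space with $n\ge3$ points and every $k$,
\[
\maxdiam(\A^k)\le\exp\bigl(O((\log n)^{\gamma}\log\log n)\bigr)\cdot\OPT(k),
\]
where $\gamma=3/4$ in general, $\gamma=1/2$ if the metric has negative type, and the hidden constant is absolute.
\end{theorem}

We may assume that $k<n$ and, by scaling, that $\OPT(k)=1$. Fix an optimal $k$-clustering and call its clusters \emph{targets}.

Here is an informal overview. Suppose that more than $k$ clusters remain at a large height, and look at a typical point $x$ at a smaller scale $r$. Let $e^v$ be the number of targets near $x$, and let $e^u$ be the factor by which the cluster of $x$ has yet to grow. Then roughly $e^{u+v}$ clusters, or more, lie near $x$. If $u$ drops by $b$ at this scale, Proposition \ref{prop:slack} gives a relative slack of about $1/b$. If $v$ rises by $a$, a point near $x$ can be located with about $a$ bits. We will see that only $\exp(O((ab)^p))$ clusters can coexist under these conditions. Hence $a$ or $b$ is $\Omega((u+v)^{1-\gamma})$, and $v^\gamma-u^\gamma$ rises by a constant. As $u,v\le\ln n$, this can happen at only $O((\log n)^\gamma)$ scales.

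\subsection{Outliers are exponentially rare}

Laber and Batista \cite{LB} showed that every point is within a logarithmic factor of the separability from its own cluster, in average distance. For sampling we need a tail bound. Put $L=6(1+\log_2n)$.

\begin{lemma}\label{lem:tail}
Let $r>0$ and let $A$ be a node of height at most $r$. For every integer $j\ge0$, at most $2^{-j}|A|$ points $x\in A$ satisfy $\avg(x,A)>3jr$. In particular, $\diam(A)\le Lr$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Let $B_1,B_2,\dots$ be the maximal nodes $B\subseteq A$ with $\avg(B,A)>2r$. They are disjoint and $\avg(A,A)\le r$, so $\sum_i|B_i|\le|A|/2$.

Let $B_i'$ be the node merged with $B_i$, and let $B_i^+=B_i\cup B_i'\subseteq A$. By maximality, $\avg(B_i^+,A)\le2r$. Also $\avg(B_i,B_i^+)\le r$, as it is a convex combination of $\avg(B_i,B_i)$ and $\avg(B_i,B_i')$. Proposition \ref{prop:triangle} gives $\avg(B_i,A)\le3r$.

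If $j\ge1$ and $\avg(x,A)>3jr$, then $x$ lies in some $B_i$, because $\{x\}$ is a node, and $\avg(x,B_i)>3(j-1)r$. By induction there are at most $2^{-(j-1)}\sum_i|B_i|\le2^{-j}|A|$ such points.

For $j=\lfloor\log_2n\rfloor+1$ there is no such point, so $\dist(x,y)\le\avg(x,A)+\avg(A,y)\le Lr$ for all $x,y\in A$.
\end{proof}

\subsection{Packing cohesive and separated clusters}

In the next lemma, $c(y)$ is an approximate location of $y$, and $\ln(1/\pi(c(y)))$ is the cost of describing it.

\begin{lemma}\label{lem:packing}
There is an absolute constant $C_0\ge1$ with the following property. Let $\rho>0$, $0<\epsilon<1$ and $a\ge1$. Let $\F\subseteq\A[\rho]$ satisfy $\avg(A,A)\le(1-\epsilon)\rho$ for every $A\in\F$. Suppose that there are a set $Q\subseteq\X$, a map $c:\bigcup\F\to Q$ and positive weights $\pi$ on $Q$, of total at most $1$, such that
\[
\dist(y,c(y))\le\frac{\epsilon\rho}8\ \text{ for all }y,\qquad
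\frac1{|A|}\sum_{y\in A}\ln\frac1{\pi(c(y))}\le a\ \text{ for all }A\in\F.
\]
Then $\ln|\F|\le C_0(a/\epsilon)^p$.
\end{lemma}

The proof is in Appendix \ref{app:packing}. It shows that a cluster of $\F$ is determined by the locations of $O(a/\epsilon^2)$ sampled points, and that $O(1/\epsilon)$ points suffice in negative type. This is the only place where the two settings differ.

\subsection{From one extra cluster to many}

For a family $\cS$ of disjoint clusters, let $\Gamma(\cS)$ be the number of targets that meet $\bigcup\cS$. Just before $\A^k$ is formed, the clusters outnumber the targets by only one. The next lemma increases this surplus by moving to a lower height.

\begin{lemma}\label{lem:surplus}
Let $r\ge1$, $R\ge(3L+2)r$ and $\beta\ge1$. If some $\cS\subseteq\A[R]$ has $|\cS|>\beta\,\Gamma(\cS)$, then some $\cS'\subseteq\A[r]$ has $|\cS'|>\frac43\beta\,\Gamma(\cS')$.
\end{lemma}
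\begin{proof}
Consider the graph whose vertices are the clusters of $\A[r]$ inside $\bigcup\cS$, two of them being adjacent if they meet a common target. Let $i$ be the number of isolated vertices, and let $\cS'$ be the set of the other vertices. Each isolated vertex meets a target that no other vertex meets, so $\Gamma(\cS')\le\Gamma(\cS)-i$.

Call a member of $\cS'$ a \emph{survivor} if it also belongs to $\cS$. If two survivors $A,B$ were joined by a path of at most two edges, Lemma \ref{lem:tail} would give $\avg(A,B)\le3Lr+2\le R$, against \eqref{eq:sep}. Hence the closed neighborhoods of the survivors are disjoint. Each has at least two members, all in $\cS'$, so there are at most $|\cS'|/2$ survivors.

Every other member of $\cS'$ shares its cluster of $\cS$ with another vertex. Thus $|\cS|\le i+\frac34|\cS'|$, and
\[
\tfrac34|\cS'|>\beta\,\Gamma(\cS)-i\ge\beta(\Gamma(\cS)-i)\ge\beta\,\Gamma(\cS').\qedhere
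\]
\end{proof}

\subsection{A potential that rises at every scale}

Define
\[
\eta=\frac1{24\sqrt{C_0}},\qquad W_0=\eta^{-4},\qquad K=14e^{W_0/2},\qquad\Lambda=768(L+W_0).
\]
The first three are absolute constants, and $\Lambda=O(\log n)$.

Fix $R\ge1$ and a family $\cS\subseteq\A[R]$ with $|\cS|>K\,\Gamma(\cS)$. Give each point $x\in\bigcup\cS$ the weight $\nu(x)=1/|A_R(x)|$, so that the total weight is $|\cS|$. Let $Z$ contain one point from each target that meets $\bigcup\cS$, so that $|Z|=\Gamma(\cS)$. For $x\in\bigcup\cS$ and $1\le r\le R$, let
\[
u(x,r)=\ln\frac1{\nu(A_r(x))},\qquad v(x,r)=\ln|Z\cap\ball(x,r)|,\qquad\Phi(x,r)=v(x,r)^\gamma-u(x,r)^\gamma.
\]
Both $u$ and $v$ take values in $[0,\ln n]$; for $v$ this uses that targets have diameter at most $1$. As $r$ grows, $u$ does not increase and $v$ does not decrease.

\begin{lemma}\label{lem:potential}
If $\Lambda\le r\le R/\Lambda$, then the $\nu$-weighted average of $\Delta(x):=\Phi(x,\Lambda r)-\Phi(x,r/\Lambda)$ is at least $\eta/2$.
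\end{lemma}
\begin{proof}
Assume that the average is less than $\eta/2$. We will show that $|\cS|<K|Z|$, a contradiction. By monotonicity, whenever $r/\Lambda\le s\le s'\le\Lambda r$,
\begin{equation}\label{eq:mono}
0\le v(x,s')^\gamma-v(x,s)^\gamma\le\Delta(x)\quad\text{and}\quad0\le u(x,s)^\gamma-u(x,s')^\gamma\le\Delta(x).
\end{equation}

Call a node contained in a member of $\cS$ \emph{heavy} if the average of $\Delta$ over it exceeds $\eta$. Call a point of $\bigcup\cS$ \emph{good} if it lies in no heavy node. The maximal heavy nodes are disjoint and $\nu$ is constant on each of them, so their total weight is less than $|\cS|/2$. Hence the good points have weight more than $|\cS|/2$. Since singletons are nodes, $\Delta(x)\le\eta$ for every good $x$.

Let $D=2Lr$, which bounds the diameter of every node of height at most $2r$. For integers $U,V\ge0$, let $G_{U,V}$ be the set of good points $x$ with $\lfloor u(x,2r)\rfloor=U$ and $\lfloor v(x,D)\rfloor=V$. Fix a nonempty $G=G_{U,V}$ and put
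\[
W=U+V+W_0,\qquad\sigma=\eta W^{1-\gamma},\qquad b=\lceil5\sigma\rceil,\qquad\epsilon=\frac1{48\sigma},\qquad r_i=r\Bigl(1+\frac ib\Bigr).
\]
Our constants ensure that $1\le\sigma\le\Lambda/768$ and $b\le6\sigma\le W/4$. We use two facts about real numbers $0\le t\le t'$:
\begin{align}
t\le W\ \text{ and }\ t'^\gamma-t^\gamma\le\eta\quad&\Longrightarrow\quad t'\le2W,\label{eq:e1}\\
t'\le2W\quad&\Longrightarrow\quad t'-t\le3W^{1-\gamma}(t'^\gamma-t^\gamma).\label{eq:e2}
\end{align}
The first holds because $(2^\gamma-1)W^\gamma>\eta$. The second holds because the derivative of $t^\gamma$ on $(0,2W]$ is at least $\gamma(2W)^{\gamma-1}\ge W^{\gamma-1}/3$.

\begin{claim}\label{cl:slack}
For each $x\in G$ there is an index $i(x)\in\{1,\dots,b\}$ such that the cluster $A(x):=A_{r_{i(x)}}(x)$ satisfies $\avg(A(x),A(x))\le(1-\epsilon)r_{i(x)}$ and $\nu(A(x))\le e^{-U}$.
\end{claim}
\noindent\emph{Proof of the claim.}
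We have $u(x,2r)\le W$, so \eqref{eq:mono}--\eqref{eq:e2} give $u(x,r)-u(x,2r)\le3\sigma$. Hence some $i\in\{1,\dots,b\}$ has $u(x,r_{i-1})-u(x,r_i)\le3/5<\ln2$. That is, $A_{r_{i-1}}(x)$ contains at least half of $A=A_{r_i}(x)$. By Proposition \ref{prop:slack} and $r_i\le2r$,
\[
\avg(A,A)\le r_i-\frac r{4b}\le r_i\Bigl(1-\frac1{8b}\Bigr)\le(1-\epsilon)r_i.
\]
Finally, $\nu(A)\le\nu(A_{2r}(x))\le e^{-U}$. $\square$

\begin{claim}\label{cl:local}
For each $x_0\in G$, we have $\nu(G\cap\ball(x_0,2D))\le e^{W/2-U}$.
\end{claim}
\noindent\emph{Proof of the claim.}
Fix $i$ and let $\F=\{A(x):x\in G\cap\ball(x_0,2D),\ i(x)=i\}$. We apply Lemma \ref{lem:packing} to $\F$ with $\rho=r_i$. Note that $P=\bigcup\F$ lies in $\ball(x_0,3D)$.

Let $\delta=r/\Lambda$. Scan the points $y\in P$ in nonincreasing order of $v(y,\delta)$, and add $y$ to an initially empty set $Q$ if it is more than $2\delta$ away from all points added before. Every $y\in P$ then has a point $c(y)\in Q$ with
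\[
\dist(y,c(y))\le2\delta\le\epsilon r_i/8\quad\text{and}\quad v(c(y),\delta)\ge v(y,\delta).
\]
Let $v^*=v(x_0,4D)$, and let $\pi(z)=\exp(v(z,\delta)-v^*)$ for $z\in Q$. The balls $\ball(z,\delta)$, $z\in Q$, are disjoint and lie in $\ball(x_0,4D)$, so $\sum_z\pi(z)\le1$.

Since $x_0$ is good and $v(x_0,D)\le W$, \eqref{eq:mono} and \eqref{eq:e1} give $v^*\le2W$. For $y\in P$ we have
\[
\ball(y,\delta)\subseteq\ball(x_0,4D)\subseteq\ball(y,7D)\subseteq\ball(y,\Lambda r).
\]
Thus $v(y,r/\Lambda)\le v^*\le v(y,\Lambda r)$, and \eqref{eq:mono} and \eqref{eq:e2} yield
\[
\ln\frac1{\pi(c(y))}\le v^*-v(y,\delta)\le3W^{1-\gamma}\Delta(y).
\]
No cluster of $\F$ is heavy, because each contains a good point. So the right side averages to at most $a=3\sigma$ over each of them. As $2p(1-\gamma)=1$, Lemma \ref{lem:packing} gives
\[
\ln|\F|\le C_0(144\sigma^2)^p=C_0(144\eta^2)^pW\le W/4.
\]
There are $b\le e^{W/4}$ choices of $i$. Hence $G\cap\ball(x_0,2D)$ is covered by at most $e^{W/2}$ clusters, each of weight at most $e^{-U}$. $\square$

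\medskip
Now take a maximal subset of $G$ whose points are pairwise more than $2D$ apart. The balls of radius $D$ around these points are disjoint, and each contains at least $e^V$ points of $Z$. So the subset has at most $|Z|e^{-V}$ points. The balls of radius $2D$ around them cover $G$, and Claim \ref{cl:local} gives
\[
\nu(G_{U,V})\le|Z|\,e^{W/2-U-V}=|Z|\,e^{W_0/2}\,e^{-(U+V)/2}.
\]
Summing over $U,V\ge0$ and using $(1-e^{-1/2})^{-2}<7$, we get $|\cS|/2<7e^{W_0/2}|Z|$. This is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h$ be the height of the merge that produces $\A^k$. By Lemma \ref{lem:tail}, $\maxdiam(\A^k)\le Lh$. Let $s=\lceil\log_{4/3}K\rceil$, an absolute constant, and let $R=h/(2\Lambda^s)$. It suffices to show that $R\le\Lambda^{O((\log n)^\gamma)}$, so assume that $R\ge1$.

The clustering $\A[h/2]$ has more than $k=\Gamma(\A[h/2])$ clusters. Since $\Lambda\ge3L+2$, we can apply Lemma \ref{lem:surplus} $s$ times and obtain $\cS\subseteq\A[R]$ with $|\cS|>K\,\Gamma(\cS)$.

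Let $J=\lfloor\frac12\log_\Lambda R\rfloor$. Adding up Lemma \ref{lem:potential} for $r=\Lambda,\Lambda^3,\dots,\Lambda^{2J-1}$, we see that the weighted average of $\Phi(x,\Lambda^{2J})-\Phi(x,1)$ is at least $J\eta/2$. But $|\Phi|\le(\ln n)^\gamma$. Therefore $J\le4(\ln n)^\gamma/\eta$, and $R\le\Lambda^{2J+2}$ is as required.
\end{proof}

\section{On the tightness of the exponents}\label{sec:lower}

In the instances of this section, a point is a pair $(\tau,\omega)$ formed by a \emph{type} $\tau\in[N]=\{1,\dots,N\}$ and a binary string $\omega$ of length $I$, and all $N2^I$ pairs are present. An \emph{$s$-block}, for $0\le s\le I$, is the set obtained by fixing $\tau$ and $\omega_{s+1},\dots,\omega_I$. Two $s$-blocks are \emph{siblings} if their union is an $(s+1)$-block. We write $\iota(\omega,\omega')$ for the last position in which two strings differ, with $\iota(\omega,\omega)=0$. Note that $\iota$ is an ultrametric.

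\begin{lemma}\label{lem:blocks}
Suppose that for each $s<I$ there is a number $h_s$ such that two distinct $s$-blocks have average distance at most $h_s$ if and only if they are siblings. Then $\A^N$ is the partition into types.
\end{lemma}
\begin{proof}
Suppose that the current clustering arises from the partition into $s$-blocks by merging some, but not all, pairs of siblings. Two unmerged siblings have average distance at most $h_s$. For any other two clusters it is a convex combination of numbers larger than $h_s$. So \avglink{} keeps merging siblings until it reaches the partition into $(s+1)$-blocks.
\end{proof}

Each string will consist of $T$ \emph{phases} of $d$ bits, whose scales grow geometrically. In each phase a point has a position in a set $Y$. Points with the same $T$ positions are close, so $\OPT(N)=O(1)$ as long as $|Y|^T\le N$. To keep the types apart, each completed phase must add slack between every two of them. The difficulty is to achieve this with $\log|Y|$ much smaller than $\log N$.

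\subsection{General metric spaces}

\begin{theorem}\label{thm:lower}
For every large $n$ there are a metric space with at most $n$ points and a $k$ for which
\[
\frac{\maxdiam(\A^k)}{\OPT(k)}\ge\exp\Bigl(\Omega\Bigl(\frac{(\log n)^{3/4}}{\log\log n}\Bigr)\Bigr).
\]
\end{theorem}

Let $t\ge4$ be a power of $4$, and put $m=t^2$, $N=2^{m^2/8}$ and $\ell=\log_2(mt^{3/2})$. We start with a test for the equality of two types that looks only at two short, independently drawn messages.

\begin{lemma}\label{lem:protocol}
There are a set $\Sigma$ of size $m(2t+1)^t$, maps $\mu_0,\mu_1:[N]\times\{0,1\}^\ell\to\Sigma$ and a function $F:\Sigma^2\to[-1,1]$ such that, for independent uniform $\zeta,\zeta'\in\{0,1\}^\ell$, the expectation $\E\,F(\mu_0(\tau,\zeta),\mu_1(\tau',\zeta'))$ equals $1/t$ if $\tau=\tau'$ and is at most $1/(2t)$ otherwise.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $m^2/4$ contains at most a fraction $e^{-m^2/8}$ of $\{\pm1\}^{m\times m}$. So we can greedily choose sign matrices $M_1,\dots,M_N$ whose pairwise entrywise inner products are at most $m^2/2$.

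Let $H_1,\dots,H_t$ be the rows of a Hadamard matrix of order $t$, and let $\mathcal H=\{0,\pm H_1,\dots,\pm H_t\}$. For $x\in\{\pm1\}^t$ we have $tx=\sum_j\langle x,H_j\rangle H_j$. The coefficients are integers whose squares sum to $t^2$, so their absolute values sum to at most $t^{3/2}$. Padding with zero vectors, we find that $x/\sqrt t$ is the average of a list of exactly $t^{3/2}$ vectors of $\mathcal H$. By cutting $x\in\{\pm1\}^m$ into $t$ pieces, we likewise obtain a list of $t^{3/2}$ vectors of $\mathcal H^t\subseteq[-1,1]^m$ with average $x/\sqrt t$.

Let $\Sigma=[m]\times\mathcal H^t$, and read $\zeta$ as a pair $(i,e)\in[m]\times[t^{3/2}]$. Set $\mu_0(\tau,\zeta)=(i,w)$, where $w$ is the $e$th vector in the list of row $i$ of $M_\tau$. Define $\mu_1$ in the same way with column $i$. Finally, let $F((i,w),(j,w'))=w_jw'_i$. Given the two indices $i$ and $j$, the expectation of $F$ is $M_\tau(i,j)M_{\tau'}(i,j)/t$. Averaging over $i$ and $j$ finishes the proof.
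\end{proof}

We now build one phase. Let $b=24t$, $d=2b+\ell+1$ and $Y=\{0,1\}^d\times\Sigma$. The \emph{side} of $\omega\in\{0,1\}^d$ is $\omega_d$, and its \emph{seed} is $\zeta(\omega)=(\omega_{b+1},\dots,\omega_{b+\ell})$. The position of $(\tau,\omega)$ is
\[
y(\tau,\omega)=\bigl(\omega,\ \mu_{\omega_d}(\tau,\zeta(\omega))\bigr)\in Y.
\]
Let $\iota^+(\omega,\omega')=\iota(\omega,\omega')+\one[\omega\ne\omega']$, and define a symmetric function $g$ on $Y$ by
\[
g((\omega,\mu),(\omega',\mu'))=
\begin{cases}
\max\{\iota^+(\omega,\omega'),\ b\cdot\one[\mu\ne\mu']\}&\text{if }\omega_d=\omega'_d,\\[2pt]
d+1+\frac b2\bigl(\frac1t-F(\mu,\mu')\bigr)&\text{if }\omega_d=0,\ \omega_d'=1.
\end{cases}
\]
For blocks $A,B$ of $[N]\times\{0,1\}^d$, let $g(A,B)$ be the average of $g(y(x),y(x'))$ over $(x,x')\in A\times B$.

\begin{lemma}\label{lem:gadget}
The function $g$ is a metric. For $0\le i\le d$ and distinct $i$-blocks $A,B$:
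\begin{enumerate}
\item[(a)] $g(A,A)=i$;
\item[(b)] if $A,B$ have the same type, then $g(A,B)=i+2$ if they are siblings, and $g(A,B)\ge i+3$ otherwise;
\item[(c)] if $A,B$ have different types, then $g(A,B)\ge i$, and $g(A,B)\ge d+3$ when $i=d$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each side, $g$ is an ultrametric bounded by $d$. Distances between the sides are at least $d+1-b/2\ge d/2$. If $y=(\omega,\mu)$ and $y'=(\omega',\mu')$ are on one side and $z$ is on the other, then $|g(y,z)-g(y',z)|\le b\cdot\one[\mu\ne\mu']\le g(y,y')$. Hence $g$ is a metric.

Let $i<d$, so that each $i$-block lies on one side. We consider two cases.

\emph{Case 1) The blocks are on the same side.} Here $g\ge\iota^+$. Equality holds within a type, because different messages then require different seeds, which forces $\iota^+>b$. Suppose that the blocks have the same fixed bits. Then the average $a_i$ of $\iota^+$ satisfies $a_0=0$ and $a_i=(a_{i-1}+i+1)/2$, so $a_i=i$. If the fixed bits differ only in position $i+1$, then $\iota^+=i+2$. In all other cases, $\iota^+\ge i+3$.

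\emph{Case 2) The blocks are on opposite sides.} If $i<b+\ell$, then $g(A,B)\ge d+1-b/2\ge i+3$. If $i\ge b+\ell$, the seed is uniform in each block. Lemma \ref{lem:protocol} then gives $g(A,B)=d+1$ for equal types, and $g(A,B)\ge d+1+b/(4t)=d+7$ for different types. Blocks of the same type on opposite sides are siblings exactly when $i=d-1$.

This proves (a)--(c) for $i<d$. For $i=d$, half of the pairs are on the same side. So $g(A,A)=\frac12(d-1)+\frac12(d+1)=d$, and $g(A,B)\ge\frac12(d-1)+\frac12(d+7)=d+3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t$ be large and $T=\lfloor\log N/\log|Y|\rfloor$. The points are the tuples $x=(\tau,\omega^1,\dots,\omega^T)$ with $\omega^j\in\{0,1\}^d$, and the metric is
\[
\dist(x,x')=3\cdot\one[\tau\ne\tau']+\sum_{j=1}^T2^{j-1}g\bigl(y(\tau,\omega^j),y(\tau',\omega'^j)\bigr).
\]
Write $s=(j-1)d+i$ with $0\le i<d$, and put $\alpha=(2^{j-1}-1)d+2^{j-1}i$. An $s$-block induces a $d$-block in each phase before $j$, an $i$-block in phase $j$, and a $0$-block in each later phase. Lemma \ref{lem:gadget} gives the following average distances between distinct $s$-blocks.
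\begin{itemize}
\item Siblings have average distance $\alpha+2\cdot2^{j-1}$.
\item Other blocks of the same type have average distance at least $\alpha+3\cdot2^{j-1}$. Indeed, either they induce distinct non-sibling blocks in phase $j$, or they differ in a later phase, which adds at least $2\cdot2^j$.
\item Blocks of different types have average distance at least $3+(2^{j-1}-1)(d+3)+2^{j-1}i=\alpha+3\cdot2^{j-1}$.
\end{itemize}
By Lemma \ref{lem:blocks}, $\A^N$ is the partition into types. Each type $A$ has $\diam(A)\ge\avg(A,A)=(2^T-1)d$. On the other hand, grouping the points by their $T$ positions gives at most $|Y|^T\le N$ groups of diameter at most $3$. So $\OPT(N)\le3$.

Since $\log N=\Theta(t^4)$ and $\log|Y|=\Theta(t\log t)$, we have $T=\Theta(t^3/\log t)$. The number of points is $N2^{dT}=2^{\Theta(t^4)}$. The largest $t$ for which it is at most $n$ is $\Theta((\log n)^{1/4})$, and the theorem follows with $k=N$.
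\end{proof}

\subsection{Euclidean spaces}

\begin{theorem}\label{thm:euclid}
For every large $n$ there are a set of at most $n$ points in a Euclidean space and a $k$ for which
\[
\frac{\maxdiam(\A^k)}{\OPT(k)}\ge\exp\Bigl(\Omega\Bigl(\frac{(\log n)^{1/2}}{(\log\log n)^{3/2}}\Bigr)\Bigr).
\]
\end{theorem}

The proof is in Appendix \ref{app:euclid}. There, each type $\tau$ has a matrix $M_\tau$ with orthonormal columns, and the position of a sign vector $\omega$ is $(\omega,M_\tau\omega)$. One position says little about $\tau$. However, the average of $\omega\otimes M_\tau\omega$ over a completed phase recovers the whole matrix, and this creates the slack.

\section{Other linkage methods}

For \singlelink, take an even number $n$ of points on a line whose consecutive gaps strictly decrease from $2$ to $1$, and let $k=n/2$. The method builds a cluster of diameter at least $n/2$, while $\OPT(k)\le2$. With the $O(k)$ bound of \cite{AGRSW}, this familiar example gives the first row of Table \ref{tab}.

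For \complink, a single distant pair of points keeps two types apart. This allows a much smaller set of positions than in Section \ref{sec:lower}.

\begin{theorem}\label{thm:complete}
For every large $n$ there are a set of at most $n$ points in a Euclidean space and a $k$ for which the $k$-clustering $\mathcal C^k$ of \complink{} satisfies $\maxdiam(\mathcal C^k)/\OPT(k)\ge n^{\Omega(1/\log\log n)}$.
\end{theorem}
\begin{proof}
Let $w=\lfloor\frac12\log_2n\rfloor$, $T=\lfloor w/\log_2(2w)\rfloor$ and $k=2^w$. For each $\tau\in\{\pm1\}^w$ and $i_1,\dots,i_T\in[w]$, take the concatenation of $e_\tau\in\mathbb R^k$ with the vectors $2^{j/2-1}\tau_{i_j}e_{i_j}\in\mathbb R^w$, $j=1,\dots,T$. Here $e_\tau$ and $e_i$ are standard basis vectors. This gives $2^ww^T\le n$ points. The squared distance between two of them is
\[
2\cdot\one[\tau\ne\tau']+\sum_{j=1}^T\Bigl(2^{j-1}\one[i_j\ne i_j']+2^j\one[i_j=i_j',\ \tau_{i_j}\ne\tau'_{i_j}]\Bigr).
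\]
A \emph{$j$-group} is obtained by fixing $\tau$ and $i_{j+1},\dots,i_T$. Its squared diameter is $2^j-1$.

Two $(j-1)$-groups that are not in the same $j$-group contain points at squared distance at least $2^j$. If they have the same $\tau$, this is because they differ in an index after $i_j$. If not, set all free indices to a coordinate where $\tau$ and $\tau'$ differ, which gives at least $2+(2^j-2)$. By induction on $j$, \complink{} passes through the partition into $j$-groups. So $\mathcal C^k$ consists of the $T$-groups, whose diameter is $\sqrt{2^T-1}$.

Grouping the points by their last $T$ vectors gives at most $(2w)^T\le k$ sets of diameter at most $\sqrt2$. Since $T=\Theta(\log n/\log\log n)$, the result follows.
\end{proof}

Scalable implementations of \avglink{} often relax the linkage rule; see \cite{DELMS} for similarity graphs. Call an execution \emph{$(1+\epsilon)$-approximate} if each merged pair has average distance at most $1+\epsilon$ times the current minimum. Such an execution needs no slack, and Theorem \ref{thm:upper} fails for it.

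\begin{proposition}
Let $0<\epsilon\le1$, $I\ge1$, $n=4^I$ and $k=2^I$. There is a metric space with $n$ points in which some $(1+\epsilon)$-approximate execution builds a $k$-clustering of maximum diameter at least $\frac13n^{\epsilon/4}\OPT(k)$.
\end{proposition}
\begin{proof}
Let $\alpha_0=d_0=0$, $d_{s+1}=1+(1+\epsilon)\alpha_s$ and $\alpha_{s+1}=(\alpha_s+d_{s+1})/2$. Both sequences increase. On $[k]\times\{0,1\}^I$, use the metric $\one[\tau\ne\tau']+d_{\iota(\omega,\omega')}$. Grouping the points by $\omega$ shows that $\OPT(k)\le1$.

Every $s$-block $A$ has $\avg(A,A)=\alpha_s$. Distinct $s$-blocks, and hence disjoint unions of them, have average distance at least $1+\alpha_s$. Siblings have average distance $d_{s+1}\le(1+\epsilon)(1+\alpha_s)$. So an approximate execution may merge all sibling $s$-blocks for $s=0,1,\dots,I-1$ in turn. It reaches the partition into types, whose diameter is at least $\alpha_I\ge\frac12(1+\epsilon/2)^{I-1}\ge\frac13\,2^{\epsilon I/2}$.
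\end{proof}

\medskip\noindent\textbf{Limitations.}
Our upper and lower bounds differ by a power of $\log\log n$ inside the exponential, and the constants in Theorem \ref{thm:upper} are large. For small $k$, the bounds of \cite{LB} are better. The separation from \complink{} concerns the asymptotic worst case, on instances with many clusters and high dimension. It does not conflict with the experiments of \cite{LB}, where \complink{} obtains the smaller diameters.

\appendix

\section{Proof of Lemma \ref{lem:packing}}\label{app:packing}

\begin{proof}
Let $q$ be a positive integer, chosen below. For $A\in\F$, draw $y_1,\dots,y_q$ independently and uniformly from $A$. The \emph{sketch} of this sample is the sequence $(c(y_1),\dots,c(y_q))$. A sketch is \emph{short} if $\prod_i\pi(c(y_i))\ge e^{-2qa}$. By Markov's inequality, the sketch is short with probability at least $1/2$. The products of weights sum to at most $1$ over $Q^q$, so there are at most $e^{2qa}$ short sketches.

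In each case below we define when a sample is \emph{accurate}, and show that this has probability at least $2/3$. Each $A\in\F$ therefore has an accurate sample with a short sketch. We then show that accurate samples of distinct clusters have distinct sketches, which gives $\ln|\F|\le2qa$. We use that if two samples $(y_i)$ and $(y_i')$ have the same sketch, then
\begin{equation}\label{eq:same}
\dist(y_i,y_i')\le\epsilon\rho/4\qquad\text{for all }i.
\end{equation}

\emph{Case 1) General metrics.} Fix $z\in\X$ and let $y$ be uniform in $A$. The variable $\xi=\dist(z,y)-\avg(z,A)$ has mean zero, and $|\xi|\le\avg(y,A)$. By Lemma \ref{lem:tail}, $\Pr[|\xi|>3j\rho]\le2^{-j}$. Using $e^s\le1+s+s^2e^{|s|}$, we get for $|\theta|\le1/(6\rho)$ that
\[
\E e^{\theta\xi}\le1+C_1\theta^2\rho^2\le e^{C_1\theta^2\rho^2},\qquad\text{where } C_1=\sum_{j\ge0}9(j+1)^2e^{(j+1)/2}2^{-j}.
\]
The series converges because $e^{1/2}<2$. Take $\theta=\epsilon/(8C_1\rho)$ and $q=\lceil192C_1a/\epsilon^2\rceil$, and put $\mathrm{err}(z)=\frac1q\sum_i\dist(z,y_i)-\avg(z,A)$. By independence,
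\[
\E\sum_{z\in Q}\pi(z)e^{q\theta|\mathrm{err}(z)|}\le2e^{C_1q\theta^2\rho^2}.
\]
Call the sample accurate if the sum is at most three times this bound, which has probability at least $2/3$. Since $q\theta\ge24a/(\epsilon\rho)$, an accurate sample satisfies, for every $z\in Q$,
\[
|\mathrm{err}(z)|\le\frac{\epsilon\rho}{24a}\ln\frac6{\pi(z)}+\frac{\epsilon\rho}8.
\]

Suppose that accurate samples of $A\ne B$ have the same sketch, and let $y\in A$. Replacing $y$ by $c(y)$ changes each of $\avg(y,A)$ and $\avg(y,B)$ by at most $\epsilon\rho/8$. By \eqref{eq:same}, the average distances from $c(y)$ to the two samples differ by at most $\epsilon\rho/4$. Hence
\[
\avg(y,B)-\avg(y,A)\le\frac{3\epsilon\rho}4+\frac{\epsilon\rho}{12a}\ln\frac6{\pi(c(y))}.
\]
Averaging over $y\in A$ and using $a+\ln6\le3a$, we get $\avg(A,B)\le\avg(A,A)+\epsilon\rho\le\rho$. This contradicts \eqref{eq:sep}. Thus $\ln|\F|\le2qa=O(a^2/\epsilon^2)$.

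\medskip
\emph{Case 2) Negative type.} Let $m_A$ be the mean of $\psi$ over $A$. The mean of $\|\psi(y)-m_A\|^2$ over $A$ is $\avg(A,A)/2$. So, for distinct $A,B\in\F$,
\begin{equation}\label{eq:means}
\|m_A-m_B\|^2=\avg(A,B)-\tfrac12\avg(A,A)-\tfrac12\avg(B,B)>\epsilon\rho.
\end{equation}
Take $q=\lceil24/\epsilon\rceil$ and let $\hat m=\frac1q\sum_i\psi(y_i)$. Then $\E\|\hat m-m_A\|^2\le\rho/(2q)\le\epsilon\rho/48$. Call the sample accurate if $\|\hat m-m_A\|\le\sqrt{\epsilon\rho}/4$, which has probability at least $2/3$.

If accurate samples of $A\ne B$ had the same sketch, their means would be within $\sqrt{\epsilon\rho}/2$ of each other, by \eqref{eq:same}. This would give $\|m_A-m_B\|\le\sqrt{\epsilon\rho}$, against \eqref{eq:means}. Thus $\ln|\F|\le2qa=O(a/\epsilon)$.
\end{proof}

\section{Proof of Theorem \ref{thm:euclid}}\label{app:euclid}

In this section, strings have entries $\pm1$. Let $d$ be a large integer, and put $m=4d\lceil\log_2d\rceil$ and $N=2^{md/4}$. We first construct the matrices, using the pigeonhole argument of Siegel's lemma.

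\begin{lemma}\label{lem:frames}
There are matrices $M_1,\dots,M_N\in\mathbb R^{(m+d)\times d}$ with orthonormal columns such that $\|M_\tau-M_{\tau'}\|_F^2\ge d/50$ for $\tau\ne\tau'$, and the set $Y=\{(\omega,M_\tau\omega):\tau\in[N],\ \omega\in\{\pm1\}^d\}$ has at most $d^{2m}$ elements.
\end{lemma}
\begin{proof}
Fix fewer than $d$ vectors of $\{-1,0,1\}^m$. The list of inner products of $x\in\{0,1\}^m$ with them takes at most $(2m+1)^d\le2^{m/2}$ values. So at least $2^{m/2}$ vectors $x$ share one list. Subtracting one of these from each of them gives at least $2^{m/2}$ vectors of $\{-1,0,1\}^m$ orthogonal to the fixed ones. Choosing columns one at a time, we obtain at least $2^{md/2}$ matrices in $\{-1,0,1\}^{m\times d}$ with pairwise orthogonal columns.

A Hamming ball of radius $md/50$ contains at most $2^{md/50}\sum_{i\le md/50}\binom{md}i\le2^{md/4}$ matrices. So we can greedily select $N$ of ours that pairwise differ in at least $md/50$ entries. Below a selected matrix with columns $u_1,\dots,u_d$, append the diagonal matrix with entries $\sqrt{m-\|u_i\|^2}$, and divide the result by $\sqrt m$. This gives orthonormal columns and the required distances. Finally, $|Y|\le2^d(2d+1)^m(m+1)^d\le d^{2m}$ for large $d$.
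\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Define the unit vector
\[
\Psi(\tau,\omega)=\tfrac12\bigl(1,\ \omega/\sqrt d\bigr)\otimes\bigl(1,\ M_\tau\omega/\sqrt d\bigr),
\]
which depends only on the position $(\omega,M_\tau\omega)\in Y$. If $\omega$ and $\omega'$ differ in a fraction $t$ of their entries, then $\langle\Psi(\tau,\omega),\Psi(\tau,\omega')\rangle=(1-t)^2$. Viewed as a matrix, the mean $\bar\Psi_\tau$ of $\Psi(\tau,\omega)$ over all $\omega$ is block diagonal, with blocks $1/2$ and $M_\tau^{\mathsf T}/(2d)$. Hence
\begin{equation}\label{eq:far}
\|\bar\Psi_\tau-\bar\Psi_{\tau'}\|^2\ge\frac1{200d}\qquad\text{for }\tau\ne\tau'.
\end{equation}

Let $\kappa=10^{-4}$, $\lambda=1+\kappa$ and $T=\lfloor d/(8\log_2d)\rfloor$. The point $x=(\tau,\omega^1,\dots,\omega^T)$ is placed at
\[
\tfrac1{\sqrt2}\bigl(e_\tau,\ \lambda^{1/2}\Psi(\tau,\omega^1),\ \dots,\ \lambda^{T/2}\Psi(\tau,\omega^T)\bigr).
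\]
Two points of the same type have squared distance $\sum_j\lambda^jf(t_j)$, where $t_j$ is the fraction of entries in which their $j$th phases differ, and $f(t)=2t-t^2$. On $[0,1]$, the function $f$ is increasing and concave, and $t\le f(t)\le2t$.

Fix $s=(j-1)d+i$ with $0\le i<d$, and put $Q_j=\lambda+\dots+\lambda^{j-1}$ and $L_j=1+Q_j+\lambda^j$. Let $S$ be the squared distance between two independent uniform points of one $s$-block, and let $t_1,\dots,t_T$ be their fractions. The joint distribution of these variables does not depend on the block. So all $s$-blocks have $\avg(A,A)=\alpha:=\E\sqrt S$. We compare three kinds of pairs of $s$-blocks.

\medskip\emph{Siblings.} Their average distance is $\alpha+g$, where
\[
g=\E\bigl[\sqrt{S+\delta}-\sqrt S\bigr],\qquad\delta=\lambda^j\bigl(f(t_j+1/d)-f(t_j)\bigr)\le\lambda^jf(1/d)\le2\lambda^j/d.
\]

\emph{Other blocks of the same type.} They differ in some fixed entry. Such an entry adds at least $\delta$ to $S$ if it is in phase $j$, and at least $\lambda^{j+1}f(1/d)\ge\delta$ if it is in a later phase. So their average distance is at least $\alpha+g$.

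\medskip\emph{Blocks $A,B$ of different types.} Consider the unit vectors
\[
\varphi(x)=L_j^{-1/2}\bigl(e_\tau,\ \lambda^{1/2}\Psi(\tau,\omega^1),\ \dots,\ \lambda^{j/2}\Psi(\tau,\omega^j)\bigr).
\]
We have $\dist(x,x')\ge\sqrt{L_j}\sqrt{1-\langle\varphi(x),\varphi(x')\rangle}$, with equality inside an $s$-block. On $[-1,1]$ we can write $\sqrt{1-z}=1-\sum_{q\ge1}c_qz^q$, where $c_q>0$, $\sum_qc_q=1$ and $c_1=1/2$. Moreover, $\langle\varphi,\varphi'\rangle^q=\langle\varphi^{\otimes q},\varphi'^{\otimes q}\rangle$. Writing $\E_A$ for the mean over $A$, we obtain
\[
\avg(A,B)-\alpha\ \ge\ \frac{\sqrt{L_j}}2\sum_{q\ge1}c_q\bigl\|\E_A\varphi^{\otimes q}-\E_B\varphi^{\otimes q}\bigr\|^2\ \ge\ \frac{\sqrt{L_j}}4\|\E_A\varphi-\E_B\varphi\|^2.
\]
The phases before $j$ are uniform in both blocks, so \eqref{eq:far} gives
\begin{equation}\label{eq:gap}
\avg(A,B)-\alpha\ge\frac{2+Q_j/(200d)}{4\sqrt{L_j}}.
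\end{equation}

We claim that the right side of \eqref{eq:gap} exceeds $g$ when $d$ is large. Let $j_0$ be the least index with $\kappa Q_{j_0}\ge\lambda$; it is an absolute constant.

\emph{Case 1) $j<j_0$.} The right side is at least $1/(2\sqrt{L_{j_0}})$, while $g\le\E\sqrt\delta\le\sqrt{2\lambda^{j_0}/d}$ tends to $0$.

\emph{Case 2) $j\ge j_0$.} Here $\lambda^j=\kappa Q_j+\lambda\le2\kappa Q_j$ and $L_j\le(1+3\kappa)Q_j$. So the right side is at least $\sqrt{Q_j}/(1000d)$, and $\delta\le4\kappa Q_j/d$. By Hoeffding's inequality, $t_1,\dots,t_{j-1}\ge1/4$ except with probability at most $Te^{-d/8}$. When this holds, $S\ge Q_j/4$ and $\sqrt{S+\delta}-\sqrt S\le\delta/\sqrt{Q_j}$. In any case, the difference is at most $\sqrt\delta\le\sqrt{Q_j}$. Thus, for large $d$,
\[
g\le\sqrt{Q_j}\Bigl(\frac{4\kappa}d+Te^{-d/8}\Bigr)\le\frac{\sqrt{Q_j}}{2000d},
\]
which proves the claim.

\medskip
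It remains to remove ties within a type. Add $\epsilon\,\iota(\omega,\omega')$ to each squared distance, where $\omega,\omega'$ are the full strings and $\epsilon>0$. The metric stays Euclidean: $\iota$ is the sum, over $e\ge1$, of the indicator that the suffixes starting at position $e$ differ, and each indicator is a squared distance between vertices of a regular simplex. All sibling $s$-blocks still have the same average distance. Other $s$-blocks of the same type are now strictly farther apart, because they have $\iota\ge s+2$ rather than $s+1$. For small $\epsilon$, the finitely many strict inequalities for different types persist.

By Lemma \ref{lem:blocks}, $\A^N$ is the partition into types, and each type has diameter at least $\lambda^{T/2}$. Grouping the points by their $T$ positions gives at most $d^{2mT}\le N$ groups of diameter at most $1$, so $\OPT(N)\le1$. The number of points is $N2^{dT}=2^{\Theta(d^2\log d)}$. For the largest $d$ that makes it at most $n$, we have $T=\Theta(\sqrt{\log n}/(\log\log n)^{3/2})$, and the theorem follows with $k=N$.
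\end{proof}

\end{document}
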